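\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\ba{\bm{a}}\def\bb{\bm{b}}\def\bc{\bm{c}}\def\bu{\bm{u}}\def\bv{\bm{v}}
\def\bx{\bm{x}}\def\by{\bm{y}}\def\bz{\bm{z}}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\M{\mathcal{M}}
\def\I{\mathcal{I}}\def\F{\mathcal{F}}\def\N{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Activated loss functions beyond rank one: a worst-case quadratic lower bound and an order-optimal construction for Gaussian rank-one projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A real symmetric $n\times n$ matrix $X$ of rank at most $r$ is to be recovered from $y_j=\ba_j^\top X\ba_j$, $j=1,\dots,m$, where the $\ba_j$ are independent standard Gaussian vectors. For $X=\bx\bx^\top$, Li, Cai and Wei removed all spurious local minima with $O(n)$ measurements by weighting the squared residuals with activation functions. They suggested that the technique may extend to higher rank. We show that it does not, if one set of measurements has to serve every $X$. For $r\ge2$ and $Cnr\le m\le c\min\{\kappa nr,n^2\}$, with high probability their loss, taken over positive semidefinite matrices of rank at most $r$, has a spurious local minimizer for some $X$ of condition number $\kappa$. For unrestricted $\kappa$, the failure up to $m=cn^2$ is shared by all continuous weights in $[0,1]$ of which three quarters stay above a constant. We then construct a loss on $n\times r$ factors that has no spurious local minima once $m\gtrsim nr$, which is the optimal order. With high probability this holds simultaneously for all $X$ with at most $r_+$ positive and $r_-$ negative eigenvalues, where $r_+$ and $r_-$ are given and sum to $r$. The matrix may be indefinite and arbitrarily ill-conditioned.
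\end{abstract}

\section{Introduction}
Covariance sketching, phase retrieval and the fitting of quadratic neural networks all ask for a low rank symmetric matrix, given some values of its quadratic form. We study the real noiseless problem
\begin{equation}\label{eq:problem}
y_j=\ba_j^\top X\ba_j,\qquad j=1,\dots,m,
\end{equation}
abbreviated $\by=\A(X)$, with independent $\ba_j\sim\N(0,I_n)$. The unknown lies in the set $\M$ of symmetric matrices with at most $r_+$ positive and at most $r_-$ negative eigenvalues. We put $r=r_++r_-$. Phase retrieval is the case $(r_+,r_-)=(1,0)$. If only a bound on the rank is known, one can take both $r_+$ and $r_-$ equal to that bound.

Convex programs solve \eqref{eq:problem} from $O(nr)$ measurements \cite{CZ,CCG,KRT}. For the bilinear version of the problem, so does a modified hard thresholding iteration of enlarged rank \cite{FS}. Gradient descent on a factor of $X\succeq0$ is cheaper. It is analysed in \cite{WSW,LMCC} from a spectral initial guess, with extra powers of $r$ and of the condition number in the sample size.

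A guarantee that needs no initial guess calls for a loss without spurious (that is, non-global) local minimizers. Least squares is such a loss under the restricted isometry property \cite{BNS,GJZ}, but rank-one projections lack that property when $m\ll n^2$ \cite{CZ}. In phase retrieval, least squares nevertheless has no spurious local minima for a fixed signal when $m\gtrsim n\log^3n$ \cite{SQW}, and even when $m\gtrsim n\log n$ \cite{CHLW2}. Li, Cai and Wei \cite{LCW} reached $m\gtrsim n$ by changing the loss, and further losses with this property followed \cite{CHLW1}.

At higher rank the closest results are those of McRae. For a fixed $X\succeq0$ of rank $r$ and $m\gtrsim nr$, factored least squares has no spurious local minima if the number of columns is at least of order $(1+n\log n/m)\tr X/\lambda_r(X)$ \cite[Theorem 4]{M1}. The amplitude loss is treated in \cite{M2}, and regularized least squares for rectangular matrices in \cite{M3}. We know of no published landscape guarantee for \eqref{eq:problem} that combines $O(nr)$ measurements, exactly $r$ columns and all $X\in\M$.

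\subsection{Motivation and main results}
An activation function is a nonincreasing $C^1$ function $h:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\beta]$ and $0$ on $[\gamma,\infty)$. In terms of $Z=\bz\bz^\top$, the loss of \cite{LCW} is a constant multiple of
\begin{equation}\label{eq:old}
F_h(Z;\by)=\sum_{j=1}^m(\ba_j^\top Z\ba_j-y_j)^2\,
h\Big(\frac{\ba_j^\top Z\ba_j}{\tr Z}\Big)\,h\Big(\frac{my_j}{\|\by\|_1}\Big).
\end{equation}
This formula makes sense for positive semidefinite matrices of any rank. The concentration estimates in \cite{LCW} are uniform in the signal, so one draw of $O(n)$ vectors serves every $\bx\bx^\top$. That paper ends by suggesting that its technique may carry over to general low rank matrices. It also asks for a loss on the matrix space that is well behaved at the optimal sample size. For uniform guarantees, we refute the suggestion and supply such a loss.

We take $m=2N$ even and, as in \cite{CZ,CCG}, group the equations in pairs. The vectors $\bb_k=(\ba_{2k-1}+\ba_{2k})/\sqrt2$ and $\bc_k=(\ba_{2k-1}-\ba_{2k})/\sqrt2$ are independent and standard Gaussian. Put $\B_k(H)=\bb_k^\top H\bc_k$. For symmetric $H$,
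\[
\B_k(H)=\tfrac12\big(\ba_{2k-1}^\top H\ba_{2k-1}-\ba_{2k}^\top H\ba_{2k}\big).
\]

Let $r_+\ge1$. A \emph{base point} is a symmetric matrix $X_0$ with $r_+-1$ eigenvalues equal to $1$, $r_-$ equal to $-1$, and the rest zero. Let $1<p\le2$ and $K\ge1$. We call a loss $F\ge0$ \emph{$(p,K)$-regular} if there are a base point $X_0$ and a set $S\subset\{1,\dots,N\}$ with $|S|\ge N/2$ such that, for all $Z,X\in\M$ in some neighbourhood of $X_0$, the loss is continuous in $Z$ and
\begin{equation}\label{eq:regular}
\frac1K\sum_{k\in S}|\B_k(Z-X)|^p\le F(Z;\A(X))\le\sum_{j=1}^m|\ba_j^\top(Z-X)\ba_j|^p.
\end{equation}
The loss, $X_0$, $S$ and the neighbourhood may all depend on the $\ba_j$.

The main example is $\sum_jw_j(Z,\by)|\ba_j^\top Z\ba_j-y_j|^p$ with weights in $[0,1]$. It is regular if the weights are continuous near $(X_0,\A(X_0))$ and three quarters of them exceed $1/K$ at that point. Least squares on the paired equations is regular too.

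\begin{theorem}[Lower bound]\label{thm:lower}
Let $r\ge2$, $r_+\ge1$, $1<p\le2$ and $K\ge1$. There are an absolute constant $C$ and a constant $c=c(K)>0$ such that, if $Cnr\le m\le cn^p$, the following hold with probability at least $1-e^{-\Omega(n)}$.
\begin{enumerate}
\item[(a)] For every $(p,K)$-regular loss $F$ there is an $X\in\M$ of rank $r$ such that $F(\,\cdot\,;\A(X))$ has a spurious local minimizer on $\M$.
\item[(b)] Let $r_-=0$, $p=2$, $K=1$ and $\beta\ge14$. For every $\kappa$ with $m\le c\kappa nr$ there is an $X\succeq0$ of rank $r$, with $\lambda_1(X)/\lambda_r(X)=\kappa$, such that $F_h(\,\cdot\,;\A(X))$ has a spurious local minimizer on $\M$.
\end{enumerate}
\end{theorem}

Here $X$ depends on the measurement vectors. Any factor of a spurious local minimizer on $\M$ is a spurious local minimizer of the factored loss. For $p=2$ and $r_-=0$ the order $n^2$ in (a) is sharp; see Section~\ref{sec:sharp}.

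When $r=1$ the only base point is $0$, and \eqref{eq:old} is singular there. At higher rank a good loss must fail to be regular at every base point. We achieve this by letting the loss set its own activation scale. Write $U=[U_+\ U_-]\in\R^{n\times r}$, where $U_\pm$ has $r_\pm$ columns, and let $J=\operatorname{diag}(I_{r_+},-I_{r_-})$. For $s>0$ define
\begin{align*}
e_k(U)&=\B_k(UJU^\top)-\tfrac12(y_{2k-1}-y_{2k}),\\
M(U,s)&=U(U^\top U+\tau I_r)^{-1}U^\top,\qquad \tau=s/\sqrt r,\\
q_k(U,s)&=\frac{e_k(U)^2}{s^2}+\frac{\theta}{r}\big(\bb_k^\top M\bb_k+\bc_k^\top M\bc_k\big),\qquad\theta=10^{-3}.
\end{align*}
With $\psi(t)=\int_0^th(u)\,du$, the new loss is
\begin{equation}\label{eq:new}
f(U)=\inf\{s^2:s>0,\ \Phi(U,s)\le1\},\qquad
\Phi(U,s)=\frac1N\sum_{k=1}^N\psi(q_k(U,s))+\frac{2\|U_+^\top U_-\|_F^2}{s^2}.
\end{equation}
Since $\Phi$ is nonincreasing in $s$, evaluating $f$ is a scalar root search.

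A pair of equations is switched off when its residual is large, or when its vectors are unusually well aligned with $U$. The second test replaces the factor $h(|\ba_j^\top\bz|^2/\|\bz\|^2)$ of \cite{LCW}. Several other ingredients are classical. Implicit scales come from the S-estimators of Rousseeuw and Yohai \cite{RY}, and the downweighting of high leverage samples from robust regression \cite{HRRS}. The quantity $\bb_k^\top M\bb_k$ is a ridge leverage score \cite{AM}.

Let $X=X_+-X_-$ be the decomposition into positive and negative parts. We call $U$ a \emph{solution} if $U_+U_+^\top=X_+$ and $U_-U_-^\top=X_-$.

\begin{theorem}[Construction]\label{thm:upper}
Fix $\gamma>\beta\ge10^6$. If $m\ge Cnr$, then with probability at least $1-e^{-\Omega(m/r)}$ the following holds for all $X\in\M$ simultaneously. The function $f$ vanishes exactly at the solutions and is $C^2$ elsewhere. At every critical point that is not a solution, its Hessian has a negative eigenvalue. In particular, $f$ has no spurious local minima. The constant $C$ and the constant in $\Omega(\cdot)$ depend only on $\gamma$.
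\end{theorem}

For $r\le n$ the set $\M$ has dimension $nr-r(r-1)/2\ge nr/2$, so the order $nr$ is needed even for uniqueness. We have not tried to optimize the numerical constants.

\subsection{Illustration of the obstruction}
The following informal picture is made precise in Section~\ref{sec:trap}. Let $X=X_0+\sigma\bx\bx^\top$ with $\sigma$ small, so that continuous weights see essentially only $X_0$. Tilt $\bx$ by an angle $\alpha$ towards $\ba_1$. Reflecting $\bx$ in the hyperplane $\ba_1^\perp$ keeps the first equation exact and costs about $m\sigma^2\alpha^2$ in the others. A short path back to $\bx$ must cross that hyperplane, where the first equation alone costs about $n^2\sigma^2\alpha^4$. So the reflection is trapped when $m/n^2\ll\alpha^2\ll1$. Liu, Wang and Wu \cite{LWW} used a perturbation along one measurement vector to disprove one-point convexity for rank-one least squares when $m=o(n\log n)$.

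\subsection{Organization and notation}
Section~\ref{sec:landscape} describes both landscapes and derives the main results. Its theorems are proved in Section~\ref{sec:proofs} from two probabilistic lemmas, which are proved in Section~\ref{sec:tech}. Section~\ref{sec:end} lists open questions.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. In the proofs, $\lesssim$ hides an absolute constant. The symbol $\Omega(t)$ denotes a quantity that is at least a positive constant times $t$. The value of $C$ can differ between occurrences.

\section{Geometric landscape of the loss functions}\label{sec:landscape}
The first theorem isolates the trap created by a single pair of equations.

\begin{theorem}\label{thm:trap}
Under the hypotheses of Theorem~\ref{thm:lower}, there are constants $\sigma_0,C_1>0$ depending only on $K$ such that the following holds with probability at least $1-e^{-\Omega(n)}$. Let $X_0$ be any base point and $S_0$ any set of at least $N/2$ pairs. Then there are $k\in S_0$ and a unit vector $\bx\in\ker X_0$ such that, for every $0<\sigma\le\sigma_0$, the matrix $X=X_0+\sigma\bx\bx^\top$ admits a compact set
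\[
\mathcal R\subset\{Z\in\M:0<\|Z-X\|_F\le\sigma\}
\]
with these properties.
\begin{enumerate}
\item[(i)] Suppose $F(\,\cdot\,;\A(X))$ is continuous on $\mathcal R$. Suppose also that at each $Z\in\mathcal R$ it satisfies \eqref{eq:regular} for some $S=S(Z)$ with $k\in S$ and $|S|\ge N/2$. Then it has a local minimizer on $\M$ at which its value is positive.
\item[(ii)] If $r_-=0$ and $p=2$, then every $Z\in\mathcal R\cup\{X\}$ satisfies $\tr Z\ge\frac34(r-1)$, and $\ba_j^\top Z\ba_j\le6(r-1)+C_1\sigma m/n$ for $j=2k-1,2k$.
\end{enumerate}
\end{theorem}

For the new loss we measure the error by
\[
R(U)^2=\|UJU^\top-X\|_F^2+2\|U_+^\top U_-\|_F^2.
\]
Put $E_\pm=U_\pm U_\pm^\top-X_\pm$. Expanding and using $X_+X_-=0$ gives
\begin{equation}\label{eq:R}
R^2=\|E_+\|_F^2+\|E_-\|_F^2+2\langle U_+U_+^\top,X_-\rangle+2\langle U_-U_-^\top,X_+\rangle\ge\|E_+\|_F^2+\|E_-\|_F^2.
\end{equation}
Thus $R$ vanishes exactly at the solutions. The next two theorems hold under the hypotheses of Theorem~\ref{thm:upper}, on a single event of probability at least $1-e^{-\Omega(m/r)}$, for all $X\in\M$ and all $U$.

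\begin{theorem}\label{thm:size}
We have $0.99R(U)^2\le f(U)\le1.03R(U)^2$, and $f$ is $C^2$ on $\{R>0\}$. At a critical point of $f$ in this set, with $s=\sqrt{f(U)}$, we have $\nabla_U\Phi(U,s)=0$ and $\nabla^2f(U)=\mu\nabla_U^2\Phi(U,s)$ for some $\mu\ge f(U)$.
\end{theorem}

\begin{theorem}\label{thm:curv}
If $R(U)>0$ and $s=\sqrt{f(U)}$, there is a solution $V$ such that $\Delta=U-V$ satisfies
\[
\nabla_U^2\Phi(U,s)[\Delta,\Delta]-4\langle\nabla_U\Phi(U,s),\Delta\rangle\le-1.
\]
\end{theorem}

At a critical point that is not a solution, these two theorems give $\nabla^2f(U)[\Delta,\Delta]\le-f(U)<0$. This proves Theorem~\ref{thm:upper}.

They also give a loss on the matrix space, namely $\bar f(Z)=\min\{f(U):UJU^\top=Z\}$. The minimum exists because $f$ is continuous and, by \eqref{eq:R}, coercive. When $r_-=0$ no minimization is needed, since $f$ then depends only on $UU^\top$. If $Z$ is a local minimizer of $\bar f$ on $\M$, then a minimizing factor is a local minimizer of $f$, and hence $Z=X$.

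To obtain Theorem~\ref{thm:lower}(a), apply Theorem~\ref{thm:trap} with the base point and the set $S_0=S$ from the definition of regularity. For small $\sigma$, both $X$ and $\mathcal R$ lie in the neighbourhood where \eqref{eq:regular} holds. The local minimizer given by (i) is spurious because $F(X;\A(X))=0$.

For (b), take any base point, let $S_0$ consist of all pairs, and put $\sigma=1/\kappa$. If $c$ is small, then $nr\le m\le c\kappa nr$ gives $\sigma\le\min\{\sigma_0,1\}$ and $C_1\sigma m/n\le r-1$. Let $S(Z)$ be the set of pairs whose four activation factors all equal $1$. Then \eqref{eq:regular} holds for $F_h$ with $K=1$. By Markov's inequality and \eqref{eq:cov} below, at most $1.5m/\beta+m/\beta\le N/2$ pairs lie outside $S(Z)$. Finally, \eqref{eq:cov} gives $\|\by\|_1/m\ge\frac12\tr X\ge\frac12(r-1)$. By (ii), the four arguments of $h$ in pair $k$ are therefore at most $14$. Thus $k\in S(Z)$, and (i) applies.

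\section{Proofs for Section~\ref{sec:landscape}}\label{sec:proofs}
\subsection{Technical lemmas}
The first lemma is a restricted isometry property that holds after a few pairs are discarded.

\begin{lemma}\label{lem:trim}
There is an absolute constant $c_0\in(0,1)$ with the following property. Fix $\eta\in(0,1)$ and let $m\ge C(\eta)nr$. With probability at least $1-e^{-c(\eta)m}$,
\begin{equation}\label{eq:cov}
\tfrac12I_n\preceq\frac1m\sum_{j=1}^m\ba_j\ba_j^\top=\frac1{2N}\sum_{k=1}^N(\bb_k\bb_k^\top+\bc_k\bc_k^\top)\preceq\tfrac32I_n,
\end{equation}
and every $H\in\R^{n\times n}$ of rank at most $2r$ satisfies:
\begin{enumerate}
\item[(a)] $\sum_{k\notin\I}\B_k(H)^2\ge0.99N\|H\|_F^2$ for every $\I$ with $|\I|\le10^{-6}N$;
\item[(b)] $\sum_{k\notin\I}\B_k(H)^2\le1.01N\|H\|_F^2$ for some $\I$ with $|\I|\le\eta N$;
\item[(c)] $|\B_k(H)|\ge c_0\|H\|_F$ for at least $3N/4$ indices $k$.
\end{enumerate}
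\end{lemma}

The second lemma controls the discarded pairs when their leverage is bounded. It is what keeps logarithms and higher powers of $r$ out of Theorem~\ref{thm:upper}.

\begin{lemma}\label{lem:lev}
Let $\eta\in(0,1)$, let $\nu$ be an integer with $n\le\nu\le\eta N$, and put $d=\lceil\log(eN/\nu)\rceil$. With probability at least $1-Ce^{-\nu}$,
\[
\sum_{k\in\I}(\bb_k^\top PY^\top\bc_k)^2\lesssim\big(\nu(\Lambda+r+d^3)+N\eta\log^2(e/\eta)\big)\|Y\|_F^2
\]
holds for all $P,Y\in\R^{n\times r}$ with $\|P\|\le1$, all $\Lambda>0$, and all $\I$ such that $|\I|\le\eta N$ and $\|P^\top\bb_k\|^2\le\Lambda$ for $k\in\I$. The same holds with $\bb_k$ and $\bc_k$ exchanged.
\end{lemma}

For Theorems~\ref{thm:size} and \ref{thm:curv} we take $\Lambda=\gamma r/\theta$ and $\nu=\lfloor\epsilon N/r\rfloor$, where $0<\epsilon\le\eta$ and $N\ge nr/\epsilon$. Then $\nu\ge n$ and $d\le1+\log(2er/\epsilon)$, so
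\[
\nu(\Lambda+r+d^3)\lesssim\epsilon N\big(\gamma+\log^3(e/\epsilon)\big).
\]
Choose $\eta$ and then $\epsilon$, depending only on $\gamma$, so that $\eta\gamma\le0.01$ and the conclusion of Lemma~\ref{lem:lev} implies
\begin{equation}\label{eq:small}
\frac1N\sum_{k\in\I}(\bb_k^\top PY^\top\bc_k)^2\le10^{-3}\|Y\|_F^2.
\end{equation}
Both lemmas then hold on an event of probability at least $1-e^{-\Omega(m/r)}$. This event does not involve $X$.

\subsection{Proof of Theorem~\ref{thm:trap}}\label{sec:trap}
Set
\[
L=\frac{100K}{c_0},\qquad\alpha=\frac{200L\,m^{1/p}}{n},\qquad\rho=L\alpha,\qquad\sigma_0=\frac1{80L^2}.
\]
If $c$ is small, the assumption $Cnr\le m\le cn^p$ implies that $n$ is large, $r\le n/60$ and $\rho\le1/2$. Since $p\le2$ and $m\ge nr$,
\begin{equation}\label{eq:alpha}
\sqrt n\,\alpha\ge200L\sqrt r.
\end{equation}
We work on the event of Lemma~\ref{lem:trim} with $\eta=1/2$. We also assume $n/2\le\|\ba_j\|^2\le2n$ for all $j$, and $|\ba_{2k-1}^\top\ba_{2k}|\le n/20$ for all $k$. As $m\le n^2$, Bernstein's inequality shows that this fails with probability at most $e^{-\Omega(n)}$.

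\paragraph{Choice of $k$ and $\bx$.}
Let $\Pi=X_0^2$, an orthogonal projector of rank $r-1$. By \eqref{eq:cov}, $\sum_j\|\Pi\ba_j\|^2\le3N(r-1)$. So there is a $k\in S_0$ for which $\ba=\ba_{2k-1}$ and $\ba'=\ba_{2k}$ satisfy
\[
\|\Pi\ba\|^2+\|\Pi\ba'\|^2\le6(r-1).
\]
Let $\bu$ be the unit vector along $(I_n-\Pi)\ba$. Then $\ba^\top\bu>0$ and
\begin{equation}\label{eq:u}
(\ba^\top\bu)^2\ge\frac n2-6r\ge\frac n4,\qquad
(\bu^\top\ba')^2\le\frac{(n/20+3r)^2}{n/4}\le\frac n{25}.
\end{equation}
The vectors orthogonal to $\ba$, $\ba'$ and the range of $\Pi$ form a space of dimension at least $n/2$. A uniformly random unit vector $\bv$ in this space has $\E(\ba_j^\top\bv)^2\le4$ for every $j$. By \eqref{eq:cov} we can therefore fix such a $\bv$ with
\begin{equation}\label{eq:v}
\sum_{j=1}^m(\ba_j^\top\bu)^2(\ba_j^\top\bv)^2\le6m.
\end{equation}
Note that $\bv\perp\bu$. Put $\bx=\alpha\bu+\sqrt{1-\alpha^2}\,\bv$.

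\paragraph{The region.}
Let $Z\in\M$ with $\|Z-X\|_F\le\sigma\rho$. Split it into blocks $Z_{11},Z_{12},Z_{22}$ along the range and the kernel of $\Pi$. As $\sigma\rho\le1/4$, the block $Z_{11}$ has $r_+-1$ positive and $r_-$ negative eigenvalues, all of modulus at least $3/4$. By additivity of inertia, the Schur complement $Z_{22}-Z_{12}^\top Z_{11}^{-1}Z_{12}$ equals $\sigma\bz\bz^\top$ for some $\bz\in\ker\Pi$. Hence
\begin{equation}\label{eq:chart}
Z-X=\sigma(T+W+\bz\bz^\top-\bx\bx^\top),\qquad\|T\|_F\le\rho,\quad\|W\|_F\le\sigma\rho^2.
\end{equation}
Here $\sigma T$ is $Z-X$ with its $(2,2)$ block set to zero, and $\sigma W=Z_{12}^\top Z_{11}^{-1}Z_{12}$ occupies that block.

The $(2,2)$ block of \eqref{eq:chart} gives $\|\bz\bz^\top-\bx\bx^\top\|_F\le\frac54\rho<1$. So $\bx^\top\bz\ne0$, and the convention $\bx^\top\bz>0$ makes $\bz$ a continuous function of $Z$. Also $T=\Pi T+(I_n-\Pi)T\Pi$, so $|\ba^\top T\ba|\le2\rho\|\Pi\ba\|\|\ba\|$, and likewise for $\ba'$. By \eqref{eq:alpha} and $\sigma\le\sigma_0$,
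\begin{equation}\label{eq:TW}
|\ba^\top(T+W)\ba|+|(\ba')^\top(T+W)\ba'|\le10\sqrt{rn}\,\rho+4n\sigma\rho^2\le\frac{n\alpha^2}{10}.
\end{equation}
Define
\[
\mathcal R=\{Z\in\M:\|Z-X\|_F\le\sigma\rho,\ \ba^\top\bz\le0\}.
\]
This set is compact, and it excludes $X$ because $\ba^\top\bx>0$.

\paragraph{Proof of (i).}
Let $\bz_0=\bx-2\alpha\bu$ and $Z_0=X_0+\sigma\bz_0\bz_0^\top$. Then $\bx^\top\bz_0>0$, $\ba^\top\bz_0<0$ and
\[
Z_0-X=-2\sigma\alpha\sqrt{1-\alpha^2}\,(\bu\bv^\top+\bv\bu^\top),
\]
so $Z_0\in\mathcal R$. By \eqref{eq:regular}, \eqref{eq:v} and H\"older's inequality,
\begin{equation}\label{eq:test}
F(Z_0)\le m(10\sigma\alpha)^p.
\end{equation}
We show that $F$ exceeds this level wherever one of the two inequalities defining $\mathcal R$ is an equality.

By Lemma~\ref{lem:trim}(c), at least $N/4$ indices $l\in S(Z)$ have $|\B_l(Z-X)|\ge c_0\|Z-X\|_F$. Thus on all of $\mathcal R$,
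\begin{equation}\label{eq:growth}
F(Z)\ge\frac m{8K}\big(c_0\|Z-X\|_F\big)^p>0.
\end{equation}
If $\|Z-X\|_F=\sigma\rho$, this bound equals $m(100K\sigma\alpha)^p/(8K)$, which exceeds the level in \eqref{eq:test}.

If $\ba^\top\bz=0$, then \eqref{eq:u}, \eqref{eq:chart} and \eqref{eq:TW} give
\[
\frac2\sigma\B_k(Z-X)\le\frac{n\alpha^2}{10}-(\bx^\top\ba)^2+(\bx^\top\ba')^2
\le n\alpha^2\Big(\frac1{10}-\frac14+\frac1{25}\Big)\le-\frac{n\alpha^2}{10}.
\]
Since $k\in S(Z)$,
\[
F(Z)\ge\frac1K\Big(\frac{\sigma n\alpha^2}{20}\Big)^p=\frac{L^p}{K}\,m(10\sigma\alpha)^p>m(10\sigma\alpha)^p.
\]
A minimizer of $F$ over $\mathcal R$ therefore satisfies both defining inequalities strictly. It is a local minimizer on $\M$, and its value is positive by \eqref{eq:growth}.

\paragraph{Proof of (ii).}
Here $Z\succeq0$, so $\tr Z\ge\tr Z_{11}\ge\frac34(r-1)$. From
\[
\|\bz\bz^\top-\bx\bx^\top\|_F^2\ge\tfrac12\|\bz-\bx\|^2\|\bz+\bx\|^2\ge\tfrac12\|\bz-\bx\|^2
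\]
we get $\|\bz-\bx\|\le2\rho$. For $j=2k-1,2k$ this gives $(\ba_j^\top\bz)^2\le4n\alpha^2+16n\rho^2\le20n\rho^2$. By \eqref{eq:chart} and \eqref{eq:TW}, $\ba_j^\top Z\ba_j\le6(r-1)+21\sigma n\rho^2$. For $p=2$ we have $n\rho^2=(200L^2)^2m/n$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
Let $E=UJU^\top-X$. Then $e_k=\B_k(E)$ and $\rank E\le2r$. The function $\psi$ is concave and $C^2$. It equals $t$ on $[0,\beta]$ and satisfies $th(t)\le\psi(t)\le\min\{t,\gamma\}$. Write $w_k=h(q_k)$.

Since $\tr M\le r$, \eqref{eq:cov} shows that the leverage terms in the $q_k$ have average at most $3\theta$. Use $\psi\le\gamma$ on the set $\I$ of Lemma~\ref{lem:trim}(b) for $E$, and $\psi(t)\le t$ elsewhere. This gives
\[
\Phi(U,s)\le1.01R^2/s^2+3\theta+\eta\gamma\le1.01R^2/s^2+0.013.
\]
Hence $f\le1.03R^2$.

Conversely, suppose $\Phi(U,s)\le1$. Then $q_k>\beta$ for at most $N/\beta\le10^{-6}N$ indices, and $w_k=1$ for the others. By Lemma~\ref{lem:trim}(a),
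\begin{equation}\label{eq:lowE}
s^2\ge\frac1N\sum_kw_ke_k^2+2\|U_+^\top U_-\|_F^2\ge0.99R^2.
\end{equation}
Hence $f\ge0.99R^2$.

Now let $R>0$. By continuity, $s=\sqrt{f(U)}$ is a root of $\Phi(U,s)=1$. The eigenvalues of $M$ are $\lambda/(\lambda+\tau)$, where $\lambda$ runs over those of $UU^\top$. So $0\preceq-s\partial_sM\preceq M$, and $2e_k^2/s^2\le-s\partial_sq_k\le2q_k$. With \eqref{eq:lowE} and $th(t)\le\psi(t)$, we find that at any root
\[
0<1.98R^2/s^2\le-s\,\partial_s\Phi\le2\Phi=2.
\]
As $\Phi$ is monotone in $s$, the root is unique. By the implicit function theorem it is a $C^2$ function $s(U)$. Differentiating $\Phi(U,s(U))=1$ gives $\nabla f=\mu\nabla_U\Phi$ with $\mu=-2s/\partial_s\Phi\ge s^2$. At a critical point $\nabla s=0$, and a second differentiation gives $\nabla^2f=\mu\nabla_U^2\Phi$. \qed

\subsection{Proof of Theorem~\ref{thm:curv}}
We use the direction of Ge, Jin and Zheng \cite{GJZ}. By the polar decomposition there is a solution $V$ for which $U_+^\top V_+$ and $U_-^\top V_-$ are symmetric positive semidefinite. Put $\Delta=U-V$ and $G=\Delta J\Delta^\top$. Lemma~\ref{lem:proc} and \eqref{eq:R} give
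\begin{gather}
\|G\|_F^2+2\|\Delta_+^\top\Delta_-\|_F^2=\|\Delta_+\Delta_+^\top\|_F^2+\|\Delta_-\Delta_-^\top\|_F^2\le2R^2,\label{eq:G}\\
\|UJ\Delta^\top\|_F^2\le6R^2,\qquad
\|\Delta\|_F^2\le\sum_\pm\sqrt{r_\pm}\,\|\Delta_\pm\Delta_\pm^\top\|_F\le\sqrt{2r}\,R.\label{eq:Delta}
\end{gather}
Theorem~\ref{thm:size} gives $0.97s^2\le R^2\le1.02s^2$. In particular $\|\Delta\|_F^2\le2r\tau$.

Keep $s$ fixed, and let primes denote derivatives along $U+t\Delta$ at $t=0$. Since $\psi$ is concave, $(\psi(q_k))''\le w_kq_k''$. Apply Lemma~\ref{lem:quad} to the quadratic maps $U\mapsto\B_k(UJU^\top)$ and $U\mapsto U_+^\top U_-$, noting that $V_+^\top V_-=0$. We obtain
\begin{equation}\label{eq:three}
\Phi''-4\Phi'\le\frac{2T_1-6T_2}{s^2}+T_3,
\end{equation}
where
\begin{align*}
T_1&=\frac1N\sum_kw_k\B_k(G)^2+2\|\Delta_+^\top\Delta_-\|_F^2,\\
T_2&=\frac1N\sum_kw_ke_k^2+2\|U_+^\top U_-\|_F^2,\\
T_3&=\frac\theta r\Big\langle\frac1N\sum_kw_k(\bb_k\bb_k^\top+\bc_k\bc_k^\top),\ M''-4M'\Big\rangle.
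\end{align*}

\paragraph{Bound for $T_1$.}
Let $P=U(U^\top U+\tau I_r)^{-1/2}$ and $Y=\Delta J(U^\top U+\tau I_r)^{1/2}$. Then $\|P\|\le1$, $PP^\top=M$ and $PY^\top=UJ\Delta^\top$. By \eqref{eq:Delta},
\[
\|Y\|_F^2=\|UJ\Delta^\top\|_F^2+\tau\|\Delta\|_F^2\le6R^2+\sqrt2\,sR\le8s^2.
\]
Expanding $X=(U-\Delta)J(U-\Delta)^\top$ gives $G=PY^\top+YP^\top-E$. Therefore
\[
\B_k(G)^2\le3\big((\bb_k^\top PY^\top\bc_k)^2+(\bc_k^\top PY^\top\bb_k)^2+e_k^2\big).
\]
If $w_k>0$, then $q_k\le\gamma$. This implies both $e_k^2\le\gamma s^2$ and $\|P^\top\bb_k\|^2+\|P^\top\bc_k\|^2\le\Lambda$. Let $\I$ be the set of Lemma~\ref{lem:trim}(b) for $G$. Applying \eqref{eq:small} and its mirror image to $\{k\in\I:w_k>0\}$ yields
\[
\frac1N\sum_{k\in\I}w_k\B_k(G)^2\le3(2\cdot10^{-3}\cdot8+\eta\gamma)s^2\le0.08s^2.
\]
The indices outside $\I$ contribute at most $1.01\|G\|_F^2$. By \eqref{eq:G}, $T_1\le2.02R^2+0.08s^2$.

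\paragraph{Bounds for $T_2$ and $T_3$.}
By \eqref{eq:lowE}, $T_2\ge0.99R^2$. The first matrix in $T_3$ has operator norm at most $3$ by \eqref{eq:cov}. Lemma~\ref{lem:M} then gives $T_3\le96\theta\le0.1$.

\medskip
Inserting the three bounds into \eqref{eq:three} gives $\Phi''-4\Phi'\le-1.9R^2/s^2+0.26\le-1$. \qed

\subsection{Sharpness of the order $n^2$}\label{sec:sharp}
Let $r_-=0$, $r\le n$ and $N\ge Cn^2$. With probability at least $1-Ce^{-\Omega(n)}$ we have $\Lambda:=\max_k\|\bb_k\|^2\lesssim\sqrt N$, and both lemmas hold for a small absolute $\eta$. Here Lemma~\ref{lem:lev} is used with $\nu=n$ and with $2r$ in place of $r$. Every $H$ of rank at most $2r$ can be written as $PY^\top$ with $\|P\|\le1$ and $\|Y\|_F=\|H\|_F$. For large $C$ the two lemmas therefore give
\[
0.99\|H\|_F^2\le\frac1N\sum_k\B_k(H)^2\le1.02\|H\|_F^2.
\]
For $g(U)=N^{-1}\sum_ke_k(U)^2$, Lemma~\ref{lem:quad} and \eqref{eq:G} now give $g''-4g'\le(4.08-5.94)R^2$ along $\Delta$. So the $(2,1)$-regular loss $\sum_k\B_k(Z-X)^2$ has no spurious local minimizer for any $X\in\M$.

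\section{Proofs of technical lemmas}\label{sec:tech}
We use symmetrization, contraction, the bounded differences inequality, Chevet's inequality and Gaussian concentration in their textbook forms \cite{LT,V}.

\subsection{Proof of Lemma~\ref{lem:trim}}
The bound \eqref{eq:cov} is the standard estimate for a Gaussian sample covariance. For the rest we may assume $\|H\|_F=1$.

Let $B$ be the matrix with rows $\bb_k^\top$. Chevet's inequality, applied conditionally on $B$, gives
\[
\E\Big\|\sum_k\bb_k\bc_k^\top\Big\|\le\E\|B\|_F+\sqrt n\,\E\|B\|\lesssim\sqrt{nN}.
\]
Let $\phi$ be bounded and Lipschitz, with $\phi(0)=0$. Random signs do not change the law of the $\bb_k$, and $\|H\|_*\le\sqrt{2r}$. So symmetrization and contraction give
\[
\E\sup_H\Big|\frac1N\sum_k\phi(\B_k(H))-\E\phi(\B_1(H))\Big|\lesssim\operatorname{Lip}(\phi)\sqrt{nr/N}.
\]
By bounded differences, the supremum is at most $0.003$ with probability at least $1-e^{-c(\phi)N}$, provided $N\ge C(\phi)nr$. We apply this to three functions $\phi$.

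The variable $\xi=\B_1(H)$ has the law of $g_0(\sum_{i\ge1}\sigma_i^2g_i^2)^{1/2}$. Here the $g_i$ are independent standard normal and the $\sigma_i$ are the singular values of $H$. Thus $\E\xi^2=1$. Jensen's inequality gives $\E\xi^4\le9$ and $\E|\xi|^{-1/2}\le(\E|g_0|^{-1/2})^2<\infty$.

For (a), take $\phi(t)=\min\{t^2,3000\}$. Then $\E\phi(\xi)\ge1-9/3000$, so the empirical mean is at least $0.994$. Deleting $10^{-6}N$ terms removes at most $0.003$ from it.

For (b), take $\phi(t)=\min\{t^2,2/\eta\}$. The empirical mean is at most $1.01$, so $\I=\{k:\B_k(H)^2>2/\eta\}$ has both required properties.

For (c), choose an absolute $t_0\in(0,1)$ with $\mathbb P(|\xi|\le t_0)\le0.05$, and take $\phi(t)=\min\{|t|/t_0,1\}$. The empirical mean exceeds $7/8$. So at most $N/4$ indices have $|\B_k(H)|<t_0/2$, and we put $c_0=t_0/2$. \qed

\subsection{Proof of Lemma~\ref{lem:lev}}
Write $\ell(j)=j\log(eN/j)$. This function increases on $(0,N]$, satisfies $\ell(\nu)\le\nu d$, and bounds $\log\binom Nj$. We prove three uniform estimates, each of which fails with probability at most $Ce^{-\nu}$, and then combine them.

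\paragraph{Sums over few vectors.}
We claim that for all sets $\I$ of size $j\le\nu$ and all matrices $D$ with $n$ rows,
\begin{equation}\label{eq:few}
\sum_{k\in\I}\|D^\top\bb_k\|^2\lesssim\nu\|D\|_F^2+\ell(j)\|D\|^2,
\end{equation}
and likewise for the $\bc_k$.

Let $B_\I$ have rows $\bb_k^\top$, $k\in\I$. The supremum of $\|B_\I Q\|_F$ over orthogonal projectors $Q$ of rank $l$ is a $1$-Lipschitz function of $B_\I$. Its mean is at most $\sqrt l(\sqrt n+\sqrt j)\le2\sqrt{l\nu}$. By Gaussian concentration its square is $\lesssim l\nu+\ell(j)$, except with probability $e^{-l\nu-2\ell(j)}$. A union bound over $\I$ and $l\ge1$ proves \eqref{eq:few} for projectors.

For general $D$, let $Q_t$ be the spectral projector of $DD^\top$ onto the eigenvalues greater than $t$. Then $DD^\top=\int_0^{\|D\|^2}Q_t\,dt$ and $\int_0^{\|D\|^2}\rank Q_t\,dt=\|D\|_F^2$. Integrating the bound for $Q_t$ gives \eqref{eq:few}.

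\paragraph{Matrices of rank at most $d$.}
If $\|D\|_F\le1$, then
\[
\E e^{|\B_k(D)|/2}\le2\prod_i\big(1-\sigma_i(D)^2/4\big)^{-1/2}\le e.
\]
Apply Chernoff's bound, with a union bound over all $\I$ and over the net of Lemma~\ref{lem:net} for rank $d$ and the Frobenius norm. This gives
\[
\sum_{k\in\I}|\B_k(D)|\lesssim\nu d+\ell(|\I|)
\]
on the net. The left side is a seminorm in $D$, so the bound extends to all $D$ with $\rank D\le d$ and $\|D\|_F\le1$. Writing $\xi_j^*(D)$ for the $j$th largest of the numbers $|\B_k(D)|$, we conclude that for all such $D$,
\begin{equation}\label{eq:spiky}
\xi_j^*(D)\lesssim\nu d/j+\log(eN/j),\qquad1\le j\le N.
\end{equation}

\paragraph{Matrices of small operator norm.}
Let
\[
\F=\{D\in\R^{n\times n}:\rank D\le r,\ \|D\|_F\le1,\ \|D\|^2\le1/d\}.
\]
We claim that for all $D\in\F$,
\begin{equation}\label{eq:flat}
\Theta^2:=\sum_{\nu<j\le\eta N}\xi_j^*(D)^2\lesssim\nu(r+d)+N\eta\log(e/\eta).
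\end{equation}
Consider the seminorm
\[
\|D\|_\sharp=\max\Big\{\sum_k\lambda_k\B_k(D):\ \|\lambda\|_2\le1,\ \|\lambda\|_\infty\le\nu^{-1/2},\ |\operatorname{supp}\lambda|\le\eta N\Big\}.
\]
It dominates $\Theta$. Indeed, if $\xi_\nu^*\ge\Theta/\sqrt\nu$, take $\lambda_k=\pm\nu^{-1/2}$ on the $\nu$ largest terms. Otherwise take $\lambda_k=\B_k(D)/\Theta$ on the terms that make up $\Theta$. It therefore suffices to bound $\|D\|_\sharp$ on the net $\N\subset\F$ that Lemma~\ref{lem:net} provides for the norm $\max\{\|\cdot\|_F,\sqrt d\,\|\cdot\|\}$.

For nonzero $D\in\N$ write $\B_k(D)=\|D^\top\bb_k\|g_k$. The $g_k$ are independent and standard normal. Since $\E e^{g_k^2/4}=\sqrt2$ and $|\N|\le e^{Cnr}$, Chernoff's bound and a union bound give
\[
\sum_{k\in\I}g_k^2\lesssim\nu r+N\eta\log(e/\eta)
\]
for all $D\in\N$ and all $|\I|\le\eta N$.

Let $\I_D$ index the $\nu$ largest values of $\|D^\top\bb_k\|^2$. By \eqref{eq:few} their sum is $\lesssim\nu$, so $\|D^\top\bb_k\|\lesssim1$ outside $\I_D$. Let $Q$ be the projector onto the row space of $D$. By the Cauchy--Schwarz inequality and \eqref{eq:few},
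\[
\sum_{k\in\I_D}|\B_k(D)|\le\Big(\sum_{k\in\I_D}\|D^\top\bb_k\|^2\Big)^{1/2}\Big(\sum_{k\in\I_D}\|Q\bc_k\|^2\Big)^{1/2}\lesssim\nu\sqrt{r+d}.
\]
Use the constraint on $\|\lambda\|_\infty$ inside $\I_D$ and the other two constraints outside it. This gives
\[
\|D\|_\sharp\lesssim\sqrt{\nu(r+d)}+\sqrt{\nu r+N\eta\log(e/\eta)},
\]
which proves \eqref{eq:flat}.

\paragraph{Combining the estimates.}
Let $P,Y,\Lambda,\I$ be as in the lemma, with $\|Y\|_F=1$. Split the singular value decomposition as $Y=Y_1+Y_2$, where $Y_1$ keeps the $d$ largest singular values. Then $\|Y_2\|^2\le1/d$. The matrix $D_1=PY_1^\top$ satisfies \eqref{eq:spiky}, and $D_2=PY_2^\top$ belongs to $\F$. For $k\in\I$, the leverage assumption gives
\begin{equation}\label{eq:cs}
\B_k(D_i)^2\le\Lambda\|Y_i^\top\bc_k\|^2,\qquad i=1,2.
\end{equation}

Note that $\ell(\nu/d)\le(\nu/d)(d+\log d)\le2\nu$. By \eqref{eq:cs} and \eqref{eq:few}, the $\lfloor\nu/d\rfloor$ largest terms of $\sum_{k\in\I}\B_k(D_1)^2$ contribute $\lesssim\Lambda\nu$. By \eqref{eq:spiky}, the remaining terms contribute
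\[
\lesssim\sum_{\nu/d<j\le\eta N}\Big(\frac{\nu^2d^2}{j^2}+\log^2\frac{eN}j\Big)\lesssim\nu d^3+N\eta\log^2(e/\eta).
\]
In the same way, the $\nu$ largest terms of $\sum_{k\in\I}\B_k(D_2)^2$ contribute $\lesssim\Lambda(\nu+\ell(\nu)/d)\lesssim\Lambda\nu$. Its remaining terms are bounded by \eqref{eq:flat}. Adding the four contributions proves the lemma. The version with $\bb_k$ and $\bc_k$ exchanged follows by symmetry. \qed

\section{Conclusion and outlook}\label{sec:end}
For guarantees that are uniform in the unknown matrix, the activated loss of \cite{LCW} achieves the optimal order only at rank one. From rank two on, every $(2,K)$-regular loss fails throughout the range $Cnr\le m\le cn^2$. Activating on residual and leverage, at a scale set by the loss itself, restores the order $nr$ for every signature and spectrum.

Several questions remain. Theorem~\ref{thm:lower} concerns a worst-case $X$ and the class \eqref{eq:regular}. It does not cover every smooth loss, since a loss may mix many residuals before squaring them. We do not know whether the leverage term can be dropped from \eqref{eq:new} without losing uniformity over indefinite matrices. Noise, complex measurements, practical values of $\beta$ and iteration counts are not addressed here.

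\appendix
\section{Auxiliary lemmas}
The first lemma adapts the covering argument of Cand\`es and Plan \cite{CP} to other norms.

\begin{lemma}\label{lem:net}
Let $\F$ be the set of $n\times n$ matrices of rank at most $l$ in the unit ball of a unitarily invariant norm. There is a set $\N\subset\F$ with $|\N|\le e^{Cnl}$ such that $\sup_\F\phi\le2\max_\N\phi$ for every seminorm $\phi$.
\end{lemma}
\begin{proof}
We may assume $l\le n$. Write $D\in\F$ as $O_1\Sigma O_2^\top$, where each $O_i$ has $l$ orthonormal columns and $\Sigma$ is diagonal. By volume comparison, the possible $O_i$ have a $1/12$-net in operator norm of size at most $25^{nl}$. The possible $\Sigma$ have a $1/12$-net in the given norm of size at most $25^l$. The products form a $1/4$-net $\N$ of $\F$. The difference between $D$ and its approximation has rank at most $2l$, and splitting its singular value decomposition writes it as a sum of two elements of $\frac14\F$. Hence $\sup_\F\phi\le\max_\N\phi+\frac12\sup_\F\phi$.
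\end{proof}

The first inequality of the next lemma is from \cite{GJZ}.

\begin{lemma}\label{lem:proc}
Let $U^\top V$ be symmetric positive semidefinite, $\Delta=U-V$ and $E=UU^\top-VV^\top$. Then $\|\Delta\Delta^\top\|_F^2\le2\|E\|_F^2$ and $\|U\Delta^\top\|_F^2\le3\|E\|_F^2$.
\end{lemma}
\begin{proof}
The matrices $S=\Delta^\top\Delta$ and $T=U^\top\Delta$ are symmetric. We have $E=U\Delta^\top+\Delta U^\top-\Delta\Delta^\top$ and $\tr(U^\top US)=\tr(TS)+\tr(U^\top VS)\ge\tr(TS)$. Therefore
\[
\|E\|_F^2=2\tr(U^\top US)+2\|T\|_F^2-4\tr(TS)+\|S\|_F^2\ge2\|T-S/2\|_F^2+\tfrac12\|S\|_F^2.
\]
This proves the first inequality. For the second,
\[
2\|U\Delta^\top\|_F^2+2\|T\|_F^2=\|E+\Delta\Delta^\top\|_F^2\le(1+\sqrt2)^2\|E\|_F^2\le6\|E\|_F^2.\qedhere
\]
\end{proof}

\section{Directional derivatives of the loss function}
The following identity also underlies the analysis in \cite{GJZ}.

\begin{lemma}\label{lem:quad}
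Let $Q$ be a homogeneous quadratic map into a Euclidean space, let $\Delta=U-V$, and put $\phi(t)=\|Q(U+t\Delta)-Q(V)\|^2$. Then
\[
\phi''(0)-4\phi'(0)=2\|Q(\Delta)\|^2-6\|Q(U)-Q(V)\|^2.
\]
\end{lemma}
\begin{proof}
Put $e=Q(U)-Q(V)$ and $g=Q(\Delta)$. The polynomial $Q(U+t\Delta)-Q(V)$ vanishes at $t=-1$, so it equals $e+t(e+g)+t^2g$. Thus $\phi'(0)=2\langle e,e+g\rangle$ and $\phi''(0)=2\|e+g\|^2+4\langle e,g\rangle$.
\end{proof}

\begin{lemma}\label{lem:M}
If $\|\Delta\|_F^2\le2r\tau$, the derivatives of $M(U+t\Delta,s)$ at $t=0$ satisfy $\|M''-4M'\|_*\le32r$.
\end{lemma}
\begin{proof}
We have $M=I_n-\tau(UU^\top+\tau I_n)^{-1}$. Put $\Gamma=(UU^\top+\tau I_n)^{-1/2}$ and $\Xi=\Gamma(U\Delta^\top+\Delta U^\top)\Gamma$. Differentiating the inverse gives
\[
M'=\tau\Gamma\Xi\Gamma,\qquad M''=2\tau\Gamma(\Gamma\Delta\Delta^\top\Gamma-\Xi^2)\Gamma.
\]
Now $\tau\|\Gamma\|^2\le1$, $\|\Gamma U\|\le1$, $\|\Gamma U\|_F^2\le r$ and $\|\Gamma\Delta\|_F^2\le2r$. So $\|\Xi\|_*\le2\sqrt2\,r$ and $\|\Xi\|_F^2\le8r$. It follows that $\|M'\|_*\le3r$ and $\|M''\|_*\le20r$.
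\end{proof}

\end{document}
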